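# The Price of the Reality Gap: Learning an Optimal Real Policy with a Wrong Simulator

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulators are never exact, and pooling simulated and real transitions passes their error on to the policy. We determine how much a wrong simulator is worth when the goal is optimality in the real environment. We assume that a class $\mathcal F$ contains the real optimal value function, that the real data have concentrability $C$, and that the simulator is within total variation $\Delta$ of reality at each of $H$ steps. Up to factors polynomial in $C$, $H$ and $\log|\mathcal F|$, the minimax number of logged real episodes needed for a small accuracy $\varepsilon$ is

$$\frac{\big(1+\Theta(C\Delta)\big)^H}{\varepsilon^2}\qquad\text{for every }\Delta\in(0,1].$$

A simulator of fixed accuracy $\Delta\approx 1/(CH)$ therefore removes the exponential cost of learning without Bellman completeness, and it leaves no bias. Our algorithm restarts the simulator at the transitions of the real replay buffer and uses the outcomes to weight the real temporal difference errors. We also prove that this joint use of the two environments can be exponentially more efficient than every method that simulates first and then moves to the real system.

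## 1 Introduction

In reinforcement learning (RL), an agent often has two sources of experience. The real environment ("real") is correct but expensive, and it cannot be returned to an earlier state. A simulator ("sim") is cheap and can be restarted anywhere, but its dynamics are wrong.

Di Castro Shashua, Di Castro and Mannor [1] proposed learning from both at once, with one replay buffer per environment. In their experiments, mixing did better than training on either environment alone, and better than pretraining in sim. Their theory concerns convergence for an average of the two objectives. They left open the finite-sample behaviour and the comparison with learning only in real. This leads to the question: *when does a simulator with a fixed error make it possible to learn the real environment to arbitrary accuracy, in problems that real samples alone cannot solve efficiently?*

We answer this for general value function approximation. The obstacle there is double sampling: estimating a squared Bellman error requires two successors of the same state, and real supplies one. An exact simulator supplies the other. An inexact simulator, used in the same way, measures the Bellman error of the wrong environment.

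We give the two buffers different roles. Real transitions supply the temporal difference (TD) errors, and simulated transitions supply the weights with which these errors are added. The optimal value function has zero-mean real TD errors under any such weights, so the simulator causes no bias. The difficulty is to show that the weights still expose Bellman errors far smaller than $\Delta$. We show that a trimmed simulated mean estimates the *difference* of two real Bellman errors with small *relative* error.

The contributions are as follows.

1. We give an algorithm that needs $O\big(CH^2(1+O(C\Delta))^H\log|\mathcal F|/\varepsilon^2\big)$ real episodes, without Bellman completeness. It also tolerates a misspecified class (Theorem 4).
2. We prove a lower bound of the same form for every $\Delta$. It holds with two candidate functions, all-policy concentrability and a fully known simulator (Theorem 6).
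3. We show that adaptive control of the real environment does not move the threshold $\Delta\approx1/(CH)$, up to logarithms and for long horizons (Theorem 8).
4. We prove an exponential separation from the "Sim only", "Real only" and "Sim first" strategies of [1] (Theorem 9).

We also show that the coverage assumption on real can be replaced by an assumption on sim alone (Theorem 5).

## 2 Related Work

**Sim-to-real:** Wagenmaker et al. [2] transfer exploratory policies between low-rank MDPs, assuming reachability and Bellman completeness. They ask whether simulator resets give further gains when the dynamics are shifted. Our results answer this positively. Earlier ways of using a wrong model without inheriting its fixed point include model derivatives along real trajectories [3], operator splitting [4] and control variates [5]. We share that principle, but those works do not address learning from realizability alone.

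**Learning without Bellman completeness:** Realizability and concentrability do not suffice for offline RL [6], and policy evaluation remains hard with trajectory data [7]. Xie and Jiang [8] obtain polynomial bounds under the stronger condition of pushforward concentrability. The closest positive result is by Mhammedi, Foster and Rakhlin [9], who learn online under realizability and coverability by resetting an *exact* simulator. Our lower bounds borrow from [6, 7] the device of hiding a latent variable in a large state space. The online one also draws on the rich-observation locks of [10].

**Tournaments and robust estimation:** Pairwise comparison of value functions comes from [8], and [11, 12] develop it for off-policy evaluation. Instrumental variables for TD learning go back to [13], and penalized test functions to [14]. The trimmed mean is a classical robust estimator; see [15]. Lemma 1 follows the truncation proof of the Hardy–Littlewood maximal inequality. The new step in the upper bound is Lemma 2.

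## 3 Setup

We consider two episodic Markov decision processes (MDPs) with horizon $H$. They share a finite state space, divided into layers $1,\dots,H$, a finite action set $\mathcal A$, and a known reward $r(s,a)\ge0$. The total reward of an episode is at most $1$. The real kernel is $P$ and the simulated kernel is $\tilde P$. A simulator call at any pair $(s,a)$ returns a draw from $\tilde P(\cdot|s,a)$. Real episodes always begin at the initial distribution.

Let $\eta(\pi)$ be the real expected return and $Q^*$ the real optimal action-value function. The *loss* of $\pi$ is $\max_{\pi'}\eta(\pi')-\eta(\pi)$.

**Assumption 1 (Reality gap).** $\|P(\cdot|s,a)-\tilde P(\cdot|s,a)\|_{\rm TV}\le\Delta$ for all $(s,a)$.

This allows the simulator to omit real outcomes entirely, so likelihood ratios between the environments may be infinite.

The agent has a finite class $\mathcal F$ of functions $f(s,a)\in[0,1]$, each with a specified greedy policy $\pi_f$. Let $V_f(s)=\max_af(s,a)$, with $V_f=0$ after layer $H$. The real Bellman error of $f$ is $e_f=f-r-PV_f$.

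**Assumption 2 (Realizability).** Some $f^*\in\mathcal F$ equals $Q^*$ at all states that are reachable in real.

Real episodes are drawn independently from a behaviour policy $\pi_b$, which may be unknown and history dependent. Let $\mu(s,a)$ be its probability of visiting $(s,a)$. Unmarked expectations refer to $\pi_b$ in real.

**Assumption 3 (Coverage).** For any $f\in\mathcal F$ and any set of states $D$, consider the policy that follows $\pi_b$ until it enters $D$ and follows $\pi_f$ from then on. It visits each $(s,a)$ with probability at most $C\mu(s,a)$.

The standard *all-policy concentrability* condition requires this bound for every policy, so it implies Assumption 3.

## 4 Pairing Sim and Real Algorithm

The algorithm has a block length $b\in\{1,\dots,H\}$, a ratio $\Gamma\ge4$ and a constant $K\ge b$. We require $\Gamma=4$ unless $b=1$.

Split the layers into consecutive blocks $I_1,\dots,I_B$ of length $b$, the last possibly shorter. Give layer $h\in I_j$ the weight $\omega_h=\Gamma^{j-1}$. For $n$ real episodes, define

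$$\Omega=\sum_h\omega_h,\qquad \|\varphi\|^2=\sum_h\omega_h\,\mathbb E\,\varphi(s_h,a_h)^2,$$

$$\alpha=\min\Big\{\frac12,\frac{\Gamma}{1024K}\Big\},\qquad m=\big\lceil2\alpha^{-2}\log(8n)\big\rceil .$$

The *trimmed mean* of a sample with empirical quantile function $\hat q$ is $T_\alpha=\int_\alpha^{1-\alpha}\hat q(t)\,dt$.

**Algorithm 1: Pairing Sim and Real**

1. Store $n$ real episodes in the real replay buffer.
2. For each stored transition $(s,a,s')$, draw $\tilde s_1,\dots,\tilde s_m\sim\tilde P(\cdot|s,a)$ and store them in the sim buffer.
3. For each transition and each $f,g\in\mathcal F$, compute
$$\delta_f=f(s,a)-r(s,a)-V_f(s'),$$
$$\psi_{f,g}=(f-g)(s,a)-T_\alpha\big(\{(V_f-V_g)(\tilde s_i)\}_{i\le m}\big).$$
4. Sum over the real buffer:
$$S(f,g)=\sum\omega_h\big(\psi_{f,g}\,\delta_f-\tfrac14\psi_{f,g}^2\big).$$
5. Return $\pi_{\hat f}$, where $\hat f\in\arg\min_f\max_gS(f,g)$.

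For small gaps we take $b=H$, so all weights equal one. In the terminology of [1], $m$ is the ratio between the collection rates of sim and real.

## 5 Sample Complexity Analysis for Pairing Sim and Real

We first analyse Algorithm 1 and then show that its dependence on the gap is necessary. The proofs are in Appendices A and B.

### 5.1 Guarantees for Algorithm 1

For $s$ in layer $h$, let $G_f\varphi(s)=\mathbb E^{\pi_f}\big[\sum_{k\ge h}\varphi(s_k,a_k)\mid s_h=s\big]$, computed in real. Coverage enters only through the following condition: for every $f\in\mathcal F$ and every $\varphi\ge0$ that vanishes outside one block,

$$\mathbb E\max_h\big(G_f\varphi(s_h)\big)^2\le K\sum_h\mathbb E\,\varphi(s_h,a_h)^2. \tag{1}$$

**Lemma 1 (Maximal inequality).** Assumption 3 implies (1) with $K=4Cb$.

The next lemma is the main step. The gap contributes no additive term to its bound.

**Lemma 2 (Relative accuracy of the simulator).** Suppose that (1) and Assumption 1 hold, with $\Delta\le\Gamma/(2048K)$. For $f,g\in\mathcal F$, let $d=e_f-e_g$. Then, over one episode and its simulated samples,

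$$\mathbb E\sum_h\omega_h(\psi_{f,g}-d)^2\le\tfrac18\|d\|^2+\Omega/n .$$

Fix a failure probability $\gamma\in(0,1)$ and write $\ell=\log(5|\mathcal F|/\gamma)$.

**Lemma 3 (Oracle inequality).** Under the conditions of Lemma 2, with probability at least $1-\gamma$,

$$\|e_{\hat f}\|\le9\min_f\|e_f\|+16\sqrt{\Omega\ell/n}.$$

Moreover, $\eta(\pi_g)-\eta(\pi_f)\le\frac73\sqrt K\,\|e_f\|$ for all $f,g\in\mathcal F$.

**Theorem 4 (Upper bound).** Let Assumptions 1 and 3 hold, and put

$$\Lambda=(1+2^{15}C\Delta)^H,\qquad \mathcal E^2=\min_f\sum_h\mathbb E\,e_f(s_h,a_h)^2 .$$

There is a choice of $(b,\Gamma,K)$, depending only on $(C,H,\Delta)$, for which $m=O(C^2H^2\log 2n)$ and, with probability at least $1-\gamma$,

$$\max_{g}\eta(\pi_g)-\eta(\pi_{\hat f})\le\sqrt\Lambda\,\Big(42\sqrt{CH}\,\mathcal E+90H\sqrt{C\ell/n}\Big).$$

If $\Delta\le1/(2048CH)$, then $\Lambda$ can be replaced by $1$. Under Assumption 2, $\mathcal E=0$ and the left side is the loss.

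The proof uses Assumption 1 only to compare the distribution functions of the scalars $(V_f-V_g)(s')$. The simulator may therefore be arbitrarily wrong about features that $\mathcal F$ ignores.

The simulator can also supply the behaviour policy. Say that sim has *$C$-covers* if every state $s$ has a policy $\rho_s$ with the following property. When both are started at $s$ in sim, each $\pi_f$ visits each state-action pair with at most $C$ times the probability that $\rho_s$ does.

For example, if $\tilde P$ has rank at most $d_0$ in each layer, one can take $C=d_0|\mathcal A|H$. In each layer, the state laws of the policies $\pi_f$ have a barycentric spanner [16]: at most $d_0$ of them express all the others with coefficients in $[-1,1]$. Let $\rho_s$ choose a layer and a spanner policy uniformly, follow that policy to that layer, and then act uniformly.

**Theorem 5 (No coverage assumption on real).** Suppose that sim has $C$-covers and that Assumptions 1 and 2 hold with $\Delta\le2^{-14}C^{-2}H^{-3}$. Let $\pi_b$ begin with $\rho_{s_1}$ and, at each later step, restart with $\rho_{s_h}$ independently with probability $1/H$. With $(b,\Gamma,K)=(H,4,22CH^2)$, Algorithm 1 has loss at most $180\sqrt{CH^3\ell/n}$ with probability at least $1-\gamma$.

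### 5.2 Limits Imposed by the Reality Gap

An *offline learner* sees the real episodes but is not told $\pi_b$.

**Theorem 6 (Lower bound).** Let $C\ge64$, $H\ge4$, $0<\Delta\le1$ and $0<\varepsilon\le\Delta C^{-H}$. There is a family of instances, with one common known simulator and one class of two functions, that satisfies Assumptions 1 and 2 and all-policy concentrability $C$. Every offline learner using

$$n\le\frac{(1+C\Delta/64)^{H-3}}{2048\,\varepsilon^2}$$

real episodes has expected loss greater than $\varepsilon$ on some instance of the family.

Algorithm 1 does not depend on $\gamma$, so integrating the tail in Theorem 4 bounds its expected loss. This gives the characterization stated in the abstract.

**Corollary 7 (Price of the gap).** In the range of Theorem 6, let $n^*$ be the least number of logged episodes that guarantees expected loss at most $\varepsilon$ under Assumptions 1–3, for classes of size at most $N\ge2$. For a universal constant $c$,

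$$\frac{(1+C\Delta/64)^{H-3}}{2048}\le\varepsilon^2n^*\le c\,CH^2\log N\,(1+2^{15}C\Delta)^H .$$

In particular, when $H\ge\log C$, the coefficient of $\varepsilon^{-2}$ is polynomial in $C$ and $H$ if and only if $\Delta=O\big(\log(CH)/(CH)\big)$.

An *online learner* chooses all its real actions adaptively and may call the simulator at any time. It faces the same threshold.

**Theorem 8 (Online lower bound).** Let $C\ge1024$ and $0<\Delta\le1$, and suppose that

$$J=\Big\lfloor\min\Big\{\frac{C\Delta H}{8192},\sqrt{\frac{H}{12\log_2C}}\Big\}\Big\rfloor\ge1 .$$

There is an $\varepsilon\ge C^{-J}$ with the following property. For every finite budget of simulator calls, there is a family of two-action instances satisfying Assumptions 1–3, with $\pi_b$ uniform and $\log_2|\mathcal F|\le H$. Every online learner with that budget and $n\le2^J/(64\varepsilon^2)$ real episodes has expected loss greater than $\varepsilon$ on some instance of the family.

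## 6 Comparison of Mixing Strategies

The experiments of [1] compare mixing with "Sim only", "Real only" and "Sim first". All three baselines are *sequential*: every simulator call precedes the first real episode. We allow a sequential learner arbitrary simulator resets, unlimited memory and computation, and adaptive control in real.

**Theorem 9 (Sequential strategies).** Let $H\ge300$, $J=\lfloor\sqrt{H/12}\rfloor$, $C=64J$ and $\Delta=1/(2048CH)$. For every finite $T$ there is a family of instances satisfying Assumptions 1–3, with $\pi_b$ uniform, such that:

1. Every sequential learner with at most $T$ simulator calls and at most $2^J/16$ real episodes has expected loss greater than $\Delta/8$ on some instance.
2. Algorithm 1 has expected loss at most $\Delta/8$ on every instance, using $O(H^6)$ real episodes and polynomially many simulator calls.

The proof is in Appendix C. The real episodes are needed to tell the agent where to simulate.

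The two buffers must also keep their identities.

**Proposition 10 (Unlabelled mixing).** Let $\Delta\le1/2$. A learner that sees only unlabelled transitions from $(1-\beta)P+\beta\tilde P$ has worst-case expected loss at least $\beta\Delta/2$, for any sample size.

*Proof.* Consider a single decision, and let $\theta=\pm1$. Action $0$ leads to reward $1$ with probability $1/2$. Action $1$ does so with probability $1/2+\theta\beta\Delta$ in real and $1/2-\theta(1-\beta)\Delta$ in sim. The gap is $\Delta$, the mixture does not depend on $\theta$, and the wrong action loses $\beta\Delta$. ∎

## 7 Conclusions and Future Work

Under realizability and coverage, the reality gap multiplies the number of real episodes by $(1+\Theta(C\Delta))^H$. Below $\Delta\approx1/(CH)$, our guarantee with a wrong simulator is the same as with an exact one.

Several questions remain. First, Algorithm 1 enumerates pairs in $\mathcal F$, so it is computationally practical only for selecting among a moderate number of critics. Second, our setting is episodic, whereas the theory of [1] uses average reward. Third, the online lower bounds assume coverage for the specified greedy policies, ties included, and Theorem 8 stops growing when $C\Delta H$ reaches about $\sqrt H$. The characterization for all $\Delta$ is proved only for logged data. Fourth, total variation is a demanding measure for nearly deterministic physics, and a Wasserstein version would be useful.

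## Appendix A: Proofs for Section 5.1

### A.1 Proof of Lemma 1

Fix $\lambda>0$. Put $D=\{s:G_f\varphi(s)>\lambda\}$ and $\varphi_\lambda=(\varphi-\lambda/(2b))_+$. Since $\varphi$ is supported on at most $b$ layers, $G_f\varphi\le\lambda/2+G_f\varphi_\lambda$. Hence $G_f\varphi_\lambda>\lambda/2$ on $D$.

Apply Assumption 3 to the policy that switches to $\pi_f$ on entering $D$. With $X=\max_hG_f\varphi(s_h)$, this gives

$$\frac\lambda2\,\mathbb P(X>\lambda)\le C\sum_h\mathbb E\,\varphi_\lambda(s_h,a_h).$$

Now integrate, using $\mathbb EX^2=\int_0^\infty2\lambda\,\mathbb P(X>\lambda)\,d\lambda$ and $\int_0^\infty\varphi_\lambda\,d\lambda=b\varphi^2$. ∎

### A.2 Proof of Lemma 2

Let $v=V_f-V_g$. Then $d=f-g-Pv$ and $\psi_{f,g}-d=Pv-T_\alpha$.

**Step 1: one transition.** Fix $(s,a)$, and let $q$ be the quantile function of $v(s')$ under $P(\cdot|s,a)$. Suppose first that $\alpha<1/2$, so that $\Delta\le\alpha/2$.

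By [17], the empirical distribution function of $m$ independent draws is uniformly within $t$ of the true one, except with probability $2e^{-2mt^2}$. Take $t=\alpha/2$ and use Assumption 1. Except with probability $1/(4n)$, the empirical distribution function of the values $v(\tilde s_i)$ is then uniformly within $\alpha$ of the real one.

On this event, $q(t-\alpha)\le\hat q(t)\le q(t+\alpha)$ for $\alpha<t<1-\alpha$. Therefore

$$\int_0^{1-2\alpha}q\le T_\alpha\le\int_{2\alpha}^1q .$$

Since $Pv=\int_0^1q$, there is an interval $I$ of length $2\alpha$ with $|T_\alpha-Pv|\le\int_I|q|$. Cauchy–Schwarz and the layer-cake formula give

$$(T_\alpha-Pv)^2\le2\alpha\int_Iq^2\le2\alpha\int_0^\infty\min\big\{2\alpha,\,P(v^2>\lambda\mid s,a)\big\}\,d\lambda. \tag{2}$$

If $\alpha=1/2$, then $T_\alpha=0$ and (2) always holds, with $I=[0,1]$.

The squared error never exceeds $4$. The exceptional events therefore contribute at most $\Omega/n$ to the weighted sum.

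**Step 2: one block.** Fix $j$ and $\lambda$, and let $p_h=P(v^2>\lambda\mid s_h,a_h)$. Let $\tau$ be the first $h\in I_j$ with $v(s_{h+1})^2>\lambda$, or $\infty$ if there is none. Then

$$\sum_{h\in I_j}\min\{2\alpha,p_h\}\le\sum_{h\in I_j}p_h\mathbf 1\{h\le\tau\}+2\alpha b\,\mathbf 1\{\tau<\infty\}.$$

The event $\{h\le\tau\}$ is determined before $s_{h+1}$ is drawn. So the first sum on the right has expectation $\mathbb P(\tau<\infty)$.

We also have $2\alpha b\le1$, because either $b=1$, or $\Gamma=4$ and $K\ge b$. Integrating over $\lambda$, the right sides of (2) over the block have expected sum at most

$$4\alpha\,\mathbb E\max_{h\in I_j}v(s_{h+1})^2. \tag{3}$$

**Step 3: bounding $v$ by $d$.** At $a=\pi_f(s)$ we have

$$v(s)\le(f-g)(s,a)=d(s,a)+Pv(s,a).$$

Iterating gives $v\le G_f|d|$, and by symmetry $-v\le G_g|d|$. Hence $v^2\le(G_f|d|)^2+(G_g|d|)^2$.

Let $x_i^2=\sum_{h\in I_i}\mathbb E\,d(s_h,a_h)^2$. Split $|d|$ into blocks, and apply (1) and Minkowski's inequality:

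$$\mathbb E\max_{h\in I_j}v(s_{h+1})^2\le2K\Big(\sum_{i\ge j+t_0}x_i\Big)^2 .$$

Here $t_0=1$ if $b=1$, since $s_{h+1}$ then lies in the next block, and $t_0=0$ otherwise. Young's convolution inequality gives

$$\sum_j\Gamma^{j-1}\Big(\sum_{i\ge j+t_0}x_i\Big)^2\le\Big(\sum_{t\ge t_0}\Gamma^{-t/2}\Big)^2\|d\|^2\le\frac{16}\Gamma\|d\|^2 .$$

The last step uses $\Gamma=4$ when $t_0=0$, and $\Gamma\ge4$ when $t_0=1$. The weighted sum of (3) is therefore at most $128\alpha K\|d\|^2/\Gamma\le\|d\|^2/8$. ∎

### A.3 Proof of Lemma 3

Let $f^\circ$ minimize $\|e_f\|$, and put $e^\circ=e_{f^\circ}$. Write $[X]$ for the $\omega$-weighted sum of $X$ over the real buffer.

**Noise.** Reveal the simulated samples of each transition before its real successor. Given the past and these samples, $\psi_{f,g}$ is fixed, while $\delta_f-e_f$ has mean zero and lies in $[-1,1]$.

By Hoeffding's lemma, $\exp\big(\sum t(\delta_f-e_f)-\sum t^2/2\big)$ is a supermartingale for predictable $t$. Take $t=\pm\omega_h\psi_{f,g}/(4\Omega)$ and use $\omega_h\le\Omega$. For a fixed pair and sign, with probability at least $1-e^{-\ell}$,

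$$\pm[\psi_{f,g}(\delta_f-e_f)]\le\tfrac18[\psi_{f,g}^2]+4\Omega\ell. \tag{4}$$

**Comparing scores.** For every $g$, (4) with $\psi=\psi_{f^\circ,g}$ gives

$$S(f^\circ,g)\le[\psi e^\circ-\psi^2/8]+4\Omega\ell\le2[(e^\circ)^2]+4\Omega\ell .$$

For every $f$, put $\psi=\psi_{f,f^\circ}$ and $d=e_f-e^\circ$. Using (4) and $\psi e^\circ\ge-\psi^2/8-2(e^\circ)^2$, we get

$$S(f,f^\circ)\ge[\psi d-\psi^2/2]-2[(e^\circ)^2]-4\Omega\ell .$$

Now $2\psi d-\psi^2=d^2-(\psi-d)^2$, and $S(\hat f,f^\circ)\le\max_gS(f^\circ,g)$. So for $f=\hat f$,

$$[d^2]\le[(\psi-d)^2]+8[(e^\circ)^2]+16\Omega\ell. \tag{5}$$

**Passing to expectations.** Let $X_1,\dots,X_n\in[0,4\Omega]$ be i.i.d. By the multiplicative Chernoff bounds, each of

$$\sum X_i\le2n\,\mathbb EX_1+4\Omega\ell,\qquad\sum X_i\ge\tfrac n2\,\mathbb EX_1-4\Omega\ell$$

holds with probability at least $1-e^{-\ell}$.

The weighted episode sums of $d^2$, $(\psi-d)^2$ and $(e^\circ)^2$ all lie in $[0,4\Omega]$. Apply the lower bound to the first and the upper bound to the other two, for every $f$. Together with (4), this uses at most $4|\mathcal F|+1$ events, so all hold with probability at least $1-\gamma$.

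By (5), Lemma 2 and $\ell\ge1$,

$$\tfrac n2\|d\|^2\le\tfrac n4\|d\|^2+16n\|e^\circ\|^2+58\Omega\ell .$$

Thus $\|d\|\le8\|e^\circ\|+16\sqrt{\Omega\ell/n}$. The triangle inequality gives the first claim.

**Policy value.** Telescoping gives $V_f-V^{\pi_f}=G_fe_f$ and $V_f-V^{\pi_g}\ge G_ge_f$. Hence

$$\eta(\pi_g)-\eta(\pi_f)\le\mathbb E\,G_f|e_f|(s_1)+\mathbb E\,G_g|e_f|(s_1).$$

Apply (1) to each block, and then Cauchy–Schwarz with $\sum_j\Gamma^{1-j}\le4/3$. Each term is at most $\sqrt{4K/3}\,\|e_f\|$, which gives the second claim. ∎

### A.4 Proof of Theorem 4

Let $x=2048C\Delta$. We take $K=4Cb$, so that (1) holds by Lemma 1.

- If $x\le1/H$, take $b=H$ and $\Gamma=4$. Then $\Gamma^{B-1}=1$.
- If $1/H<x\le1$, take $b=\lfloor1/x\rfloor$ and $\Gamma=4$. Then $B-1\le2xH$, so $\Gamma^{B-1}\le16^{xH}\le(1+15x)^H\le\Lambda$.
- If $x>1$, take $b=1$ and $\Gamma=4x$. Then $\Gamma^{B-1}\le\Lambda$.

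In each case $\Delta\le\Gamma/(2048K)$. Also $\alpha\ge1/(1024CH)$, which bounds $m$.

Finally, $\Omega\le\frac43b\,\Gamma^{B-1}$ and $\min_f\|e_f\|^2\le\Gamma^{B-1}\mathcal E^2$. Substituting in Lemma 3 and using $b\le H$ gives the bound. ∎

### A.5 Proof of Theorem 5

We verify (1). Fix $f$ and $\varphi\ge0$, and let $u=G_f\varphi$.

Fix a state $s$ in layer $h$. Let $\nu$ and $\tilde\nu$ be the visit probabilities of $\rho_s$ from $s$, in real and in sim. Call a state-action pair *bad* if $\nu<\tilde\nu/2$ there. No pair in layer $h$ is bad. In each layer, $\nu$ and $\tilde\nu$ are within total variation $\Delta H$, so the bad pairs have $\tilde\nu$-mass at most $2\Delta H$.

Run $\pi_f$ from $s$ in both environments, coupled maximally at each step. Let $\tau$ be the first layer at which the runs differ or the real pair is bad, with $\tau=H+1$ if there is none. The cover property gives

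$$\mathbb P(\tau\le H)\le\Delta H+2C\Delta H^2\le\kappa:=3C\Delta H^2 .$$

Before time $\tau$, each pair is visited with probability at most $C\tilde\nu\le2C\nu$. After one more real transition, the law of $s_\tau$ on $\{\tau\le H\}$ is at most $2C$ times the state marginal of $\nu$.

By the Markov property, $u(s)$ is the expectation of $\sum_{k<\tau}\varphi(s_k,a_k)+u(s_\tau)\mathbf 1\{\tau\le H\}$ along this run. Cauchy–Schwarz gives

$$u(s)^2\le\mathbb E^{\rho_s}\sum_{k\ge h}\big(4CH\varphi(s_k,a_k)^2+4\kappa C\,u(s_k)^2\big),$$

where the expectation is in real.

For each $k$, the events "the last restart of $\pi_b$ up to layer $k$ was at layer $h$" are disjoint over $h\le k$. Each is independent of $s_h$ and has probability at least $1/(eH)$. Summing the last display, $X=\sum_h\mathbb E\,u(s_h)^2$ satisfies

$$X\le4eCH^2\sum_k\mathbb E\,\varphi(s_k,a_k)^2+4e\kappa CH\,X .$$

The assumption on $\Delta$ gives $4e\kappa CH\le1/2$, so (1) holds with $K=22CH^2$. It also gives $\Delta\le4/(2048K)$. Apply Lemma 3 with $\Omega=H$. ∎

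## Appendix B: Proofs for Section 5.2

Both constructions have actions $\{0,1\}$ and absorbing states *win* and *lose*. The only reward is $1$ at *win* in layer $H$. To *stop with probability of winning $y$* means to move to *win* with probability $y$ and to *lose* otherwise.

### B.1 Proof of Theorem 6

Put

$$\kappa=\frac4{C+4},\qquad\lambda=\frac1{2\kappa},\qquad\rho=1-\Delta+\frac{\Delta\lambda}4,\qquad t=\frac{8\varepsilon}{\rho^{H-3}}.$$

Since $C\ge64$, we have $1+C\Delta/64\le\rho\le\lambda\le C$. For $2\le h\le H-1$ and $0\le j\le h-2$, let

$$u_h(j)=t\lambda^j\rho^{H-1-h}.$$

Then $u_2(0)=8\varepsilon$, and $u_h(j)\le8\varepsilon C^{H-3}\le\min\{\Delta,1/4\}$.

**The instances.** An instance is given by $\theta\in\{0,1\}$ and a map $\Phi:\{1,\dots,M\}\to\{0,1\}$. There is a root state, and there are chain states $(h,j,\xi)$. The *name* $\xi\in\{1,\dots,M\}$ is drawn uniformly at each arrival, and $\sigma=\Phi(\xi)$ is the hidden bit of the state.

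At the root, action $1$ enters the chain at $(2,0)$. Action $0$ stops with probability of winning $1/2+4\varepsilon$.

Let $p_1=1/2$ and $p_0=2/C$. From a chain state with $h\le H-2$, under action $a$, write $y=u_{h+1}(j+1)$. With probability $1-\Delta$ the process moves to $(h+1,j)$. Otherwise it *fires*:

- If $\sigma=0$, it stops with probability of winning $1/2+\theta p_ay/2$.
- If $\sigma=1$, a fair coin is tossed. On heads the process moves to $(h+1,j+1)$. On tails it stops with probability of winning $1/2-\theta(1-p_a)y$.

From layer $H-1$, the process stops with probability of winning $1/2+\theta u_{H-1}(j)$.

The behaviour policy plays action $1$ with probability $2/C$ at chain states with $\sigma=0$. It is uniform elsewhere.

**The simulator.** It replaces every firing by a move to *lose*, and it uses probability $1/2$ at the chain states of layer $H-1$. It does not depend on $(\theta,\Phi)$, and it satisfies Assumption 1.

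**Realizability.** We claim that $V^*(h,j,\xi)=1/2+\theta u_h(j)$. This holds in layer $H-1$. If it holds in layer $h+1$, the value conditional on firing is $1/2+\theta p_ay/2$ for both values of $\sigma$. Hence

$$Q^*((h,j,\xi),a)=\tfrac12+\theta\big((1-\Delta)u_{h+1}(j)+\Delta p_au_{h+1}(j+1)/2\big).$$

Action $1$ attains the maximum, which equals $1/2+\theta u_h(j)$ by the definition of $\rho$. So $Q^*$ does not depend on $\Phi$, and two functions realize the whole family.

**Concentrability.** After entry into the chain, the visit probabilities of chain states do not depend on the actions. The behaviour policy enters with probability $1/2$ and plays each action with probability at least $2/C$. So the ratio on chain pairs is at most $C$ for every policy. Each absorbing pair has $\mu\ge1/16$, because of action $0$ at the root.

**Indistinguishability.** Draw the values of $\Phi$ independently from $\mathrm{Ber}(\kappa)$. A name repeats in the data with probability at most $(nH)^2/M$. Up to this error, the data have the law obtained by drawing $\sigma$ afresh at each visit.

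Under that law, Bayes' rule gives $\mathbb P(\sigma=1\mid a)=p_a$, independently of the past. Given a firing, the term of the winning probability that involves $\theta$ is

$$(1-p_a)\,\theta p_ay/2-(p_a/2)\,\theta(1-p_a)y=0 .$$

So only the transitions out of layer $H-1$ carry information about $\theta$.

At each chain step, $j$ stays fixed with probability $1-\Delta$ and increases with probability $\Delta\kappa/2$. We have $\mathrm{KL}(\mathrm{Ber}(1/2+z)\,\|\,\mathrm{Ber}(1/2))\le4z^2$. The divergence over $n$ episodes is therefore at most

$$4nt^2(1-\Delta+\Delta\kappa\lambda^2/2)^{H-3}=4nt^2\rho^{H-3}=\frac{256\,n\varepsilon^2}{\rho^{H-3}}\le\frac18 .$$

Pinsker's inequality bounds the total variation by $1/4$. For large $M$, it is at most $1/3$ after accounting for repeated names.

Averaged over $\theta$ and $\Phi$, the learner thus takes the wrong root action with probability at least $1/3$. That action loses at least $4\varepsilon$. ∎

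### B.2 Proof of Theorem 8

Apply Lemma 11 below with $w=1/2$ and $g=\lfloor\log_2C\rfloor-4\ge6$. Then $2^{g+3}/w\le C$, $2^g>C/32$, and $\log_2N=8gJ\le H$.

Since $12gJ^2\le H$, we have $L\ge H/2\ge J$. Hence

$$\Delta\lfloor L/J\rfloor\ge\frac{\Delta H}{4J}\ge\frac{2048}C\ge64\cdot2^{-g}.$$

Form $J$ groups of $\lfloor L/J\rfloor$ trials and require a success in each. Since $1-e^{-x}\ge\min\{1,x\}/2$, this gives $p\ge(32\cdot2^{-g})^J$. Both conditions of the lemma now hold.

Put $\varepsilon=u/2=4^{-J}p/2\ge C^{-J}$. The lemma applies to every $n$ up to

$$\frac{2^{gJ}}{16p}=\frac{2^{gJ}16^{-J}p}{64\varepsilon^2}\ge\frac{2^J}{64\varepsilon^2}.\qquad∎$$

#### B.2.1 Auxiliary Lemma for Theorem 8

**Lemma 11.** Let $g,J\ge1$ be integers, $0<w\le1/2$ and $0<\Delta\le1$. Put

$$k=4gJ,\qquad N=4^k,\qquad L=H-1-J(g+k),$$

and assume $L\ge J$. Let $p=\mathbb P(\mathrm{Bin}(L,\Delta)\ge J)$ and $u=(1-w)^{2J}p$. Suppose that

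$$p\ge2^{-gJ}\qquad\text{and}\qquad(2^g(1-w)^2)^J\ge16 .$$

For every finite simulator budget, there are a class of size $N$ and a distribution over instances satisfying Assumptions 1–3, with $\pi_b$ uniform and $C=2^{g+3}/w$. Every online learner with that budget and $n\le2^{gJ}/(16p)$ has expected loss greater than $u/2$ under this distribution.

*Proof.* **The instances.** There are $N$ *keys*, one of which, $z^*$, is chosen uniformly. An episode has $J$ levels. Each level consists of $g$ gate steps, then $k$ lock steps, then waiting steps.

A nonabsorbing state records the layer, the level and the position in the level. For each key $z$ it also records whether $z$ is alive, a tag $x_z\in\{0,1\}$, and a hidden bit $\sigma_z$. The tags are fresh fair bits at every step. Key $z$ *matches* a step if the action equals $x_z$.

All keys start alive. Live keys have bit $1$ from the start of a level until the lock steps begin. Dead keys have bit $0$. The transitions are as follows.

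- At a gate step, every key that does not match dies.
- At a lock step, every live key that does not match redraws its bit from $\mathrm{Ber}(w)$.
- At a waiting step, the level *fires* with probability $\Delta$. Otherwise the process keeps waiting.

At a firing, let $\chi=\sigma_{z^*}$ if $z^*$ is alive, and draw $\chi\sim\mathrm{Ber}(w)$ otherwise.

- If $\chi=1$, the process stops with probability of winning $R$, defined below.
- If $\chi=0$, each key $z\ne z^*$ dies if $\sigma_z=1$, and $z^*$ dies with independent probability $w$. The next level then begins. After level $J$, the process wins if $z^*$ is alive and loses otherwise.

The state does not display $\sigma$. It displays a fresh uniform name $\xi\in\{1,\dots,M\}$ and the vector $\sigma\oplus\Phi(\xi)$. Here $\Phi:\{1,\dots,M\}\to\{0,1\}^N$ is a uniformly random map, fixed with the instance.

The simulator replaces each firing by a move to *lose* and is otherwise exact. So Assumption 1 holds.

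**Realizability.** We show by backward induction that $V^*$ equals a number $U$ when $z^*$ is alive and a number $W\le U$ when it is dead. These numbers depend only on the layer, level and position. In layer $H$ both are $0$.

At a firing, let $U',W'$ be their values in the next layer at the start of the next level. After level $J$, take $(U',W')=(1,0)$. Define

$$R=(1-w)U'+wW'.$$

If $z^*$ is alive, the value given a firing is $R$ for both values of $\chi$. If it is dead, the value is $wR+(1-w)W'$. Neither depends on the hidden bits, and their difference is $(1-w)^2(U'-W')$. At gate steps it is optimal to match $z^*$, and at other steps the actions tie.

This completes the induction. It also shows that $U-W=u$ at the start, because $p$ is the probability that $J$ firings fit within the horizon.

Let $f_z$ be the resulting $Q^*$ when $z^*=z$. It does not depend on $\Phi$. We specify its greedy policy $\pi_z$ to play $x_z$ at every nonabsorbing state.

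**Coverage.** We show that, from any state, the visit probabilities of $\pi_z$ are at most $2^{g+3}/w$ times those of the uniform policy. Assumption 3 then follows by conditioning on the switching state.

Fix a target layer $t$. Agreeing with $\pi_z$ on the first action and on the action in layer $t$ costs a factor of at most $4$. Tags and names are fresh, so it remains to compare the other components of the state.

After the first step, the match indicators of the keys other than $z$ are independent fair bits under both policies. Couple the two runs so that they share all randomness except the match indicators and redraws of key $z$, and condition on the shared randomness. The run of $\pi_z$ is then deterministic. There are three cases.

- Key $z$ is dead, or the process has stopped. The runs then agree forever.
- Key $z$ is alive with bit $1$. Under $\pi_z$ it stays so until the next firing, where it dies or the process stops. The uniform run agrees in layer $t$ if it matches the remaining gate steps and has bit $1$ at the earlier of $t$ and that firing. This has probability at least $2^{-g}w$.
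- Key $z$ is alive with bit $0$. Under $\pi_z$ it stays so until the next firing. The uniform run has bit $0$ at the earlier of $t$ and that firing with probability at least $1-w\ge1/2$. After the firing, both runs are in one of the previous cases.

So the runs agree in layer $t$ with conditional probability at least $2^{-g}w/2$. This gives the claimed ratio.

**Removing the names and the simulator.** Regard the evaluation of the output policy as one further episode. There are boundedly many interactions. Hence the probability that a fresh name equals a name already seen or queried tends to $0$ as $M\to\infty$.

At a new name, we may draw the displayed vector uniformly and then define $\Phi(\xi)$ to fit it. Without repeats, the names and displayed vectors are therefore independent noise.

The remaining components of a simulator reply depend neither on $z^*$ nor on the hidden bits, so the learner could generate them itself. Up to an arbitrarily small change in expected loss, we may assume that the learner has no simulator and sees only the layer, level, position, tags and live keys.

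**Comparison with a null model.** Let $\mathbb P_z$ be the model with $z^*=z$. In the null model $\mathbb P_0$, the coin $\chi$ is always fresh, every key dies at a firing according to its own bit, and completing level $J$ loses. Every policy has the initial value $W$ in this model.

Let $E_z$ be the event that, in a given episode, one of the following occurs:

- a level fires after $z$ has matched all its lock steps;
- level $J$ fires while $z$ is alive.

Given the visible history just before a firing, the bits of the live keys are independent. A bit equals $1$ if its key matched all lock steps of the level, and is $\mathrm{Ber}(w)$ otherwise.

If $z$ is dead, the two models have the same transitions. If $z$ is alive and $E_z$ does not occur, then $\chi$ and the coin that kills $z$ are independent $\mathrm{Ber}(w)$ variables in both models. The visible processes can therefore be coupled to agree until $E_z$ occurs.

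**Few keys can be matched.** Among $X\le N$ keys with fresh tags, the better action matches at most $X/2+\sqrt N/2$ keys in expectation. By induction, for any strategy and any $i$ prescribed steps, the expected fraction of keys matching all of them is at most $2^{-i}+N^{-1/2}$.

In the null model, draw the firing and stopping coins in advance. This fixes which steps are gate and lock steps, and it leaves the tags fresh. Given any earlier episodes,

$$\frac1N\sum_z\mathbb P_0(E_z)\le J(2^{-k}+N^{-1/2})+p(2^{-gJ}+N^{-1/2})\le\zeta:=2p\,2^{-gJ}.$$

The last step uses $(2J+1)2^{-k}\le2^{-2gJ}\le p2^{-gJ}$.

**Conclusion.** Given the training history, let $y_z$ be the null probability of $E_z$ in the evaluation episode. The value of the output under $\mathbb P_z$ is at most $W+\min\{u,y_z\}$.

The training laws under $\mathbb P_z$ and $\mathbb P_0$ are within total variation $n\zeta$, on average over $z$. So the expected value of the output, averaged over $z$, is at most $W+\zeta+un\zeta$.

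The hypotheses give $\zeta\le u/8$ and $n\zeta\le1/8$. The expected loss is therefore at least $3u/4$. For large $M$, it remains above $u/2$ in the original instances. ∎

## Appendix C: Proof of Theorem 9

Use the construction of Lemma 11 with horizon $H-1$, firing probability $1$, $g=1$, $w=1/(4J)$ and simulator budget zero. Then $p=1$ and $u\ge1/2$. The conditions of the lemma hold because $J\ge5$, and the coverage constant is $64J$. A learner with no simulator and at most $2^J/16$ episodes has expected loss greater than $1/4$.

Take $2T+1$ labelled copies of this random MDP, with independent keys and maps, and add a root in front of them. Inside every copy, sim and real coincide. From the root, sim always moves to *lose*. Real moves with probability $\Delta$ to the start of a copy $c^*$, and otherwise to *lose*. The copy $c^*$ is chosen uniformly, once for the instance.

Assumptions 1 and 3 hold. Define $f_z$ in every copy as before, and give it the value $\Delta U$ at the root. Only copy $c^*$ is reachable in real, so Assumption 2 holds with $\log_2|\mathcal F|=8J$.

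**Part 1.** The simulator is independent of $c^*$. With probability at least $1/2$, none of the $T$ calls of a sequential learner falls in that copy. On this event, the key and map of copy $c^*$ still have their prior law when the real episodes begin. By Lemma 11, the conditional expected loss exceeds $\Delta/4$. The expected loss therefore exceeds $\Delta/8$.

**Part 2.** Theorem 4 applies with $\Lambda$ replaced by $1$. It gives expected loss at most $\Delta/8$ with

$$n=O\big(CH^2\log|\mathcal F|/\Delta^2\big)=O(C^3H^4J)=O(H^6).$$

The number of simulator calls is at most $nHm$, which is polynomial in $H$. ∎
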